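# Spannability and Nonexistence of Lipschitz Convergent Minimizing Sequences for Vector Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A scalar variational problem with a continuous superlinear integrand can be relaxed in Morrey's Lipschitz convergence, because such an integrand is spannable. The paper shows that this fails for maps from $\mathbb R^n$ to $\mathbb R^m$ with $m,n\ge2$. If $m+n\ge5$, every smooth radial integrand with positive definite Hessian, whatever its growth, can be approximated in the fine $C^1$ topology by smooth integrands with the following property: for an unbounded curve of affine boundary data, the Lipschitz constants of every minimizing sequence tend to infinity. For $m=n=2$ the same holds for $(1+|\xi|^2)^{p/2}$ with $1<p\le2$. The Lavrentiev phenomenon does not occur in these problems. For all $m,n\ge 2$ we also give an integrand of quadratic growth for which spannability fails on an open set of data.

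**Keywords** Vector variational problem, relaxation, spannability, quasiconvex envelope, Lavrentiev phenomenon

**MR(2010) Subject Classification** 49J45, 26B25

## 1 Introduction

Let $X$ be a set with a notion of convergence and let $I$ be a real function on $X$. A function $J\le I$ is a *relaxation* of $I$ if every $x\in X$ is the limit of a sequence $x_j$ with $I(x_j)\to J(x)$. A stronger convergence gives more information about minimizing sequences, but a lower semicontinuous relaxation may then fail to exist.

Hüsseinov [1] studied this alternative for Morrey's Lipschitz convergence [2], that is, uniform convergence with bounded Lipschitz constants. For real-valued admissible functions and a continuous superlinear integrand $f$, he proved that the convexification $f^{**}$ gives a lower semicontinuous relaxation. Hence every Lipschitz solution of the relaxed problem is the Lipschitz limit of a minimizing sequence. The proof rests on spannability: the values of $f^{**}$ on a ball are determined by the values of $f$ on a larger ball. For the scalar theory see also Marcellini and Sbordone [3] and Bertin and Huguet [4].

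For maps from $\mathbb R^n$ to $\mathbb R^m$, the role of $f^{**}$ is played by the quasiconvex envelope $Qf$. We ask which growth condition makes $f$ spannable in this setting. In other words, when does the problem with affine boundary data have a minimizing sequence with bounded gradients?

We show that if $m,n\ge2$ and $m+n\ge5$, no lower bound on the growth is sufficient, and neither is standard $p$-growth for any $p>1$. Let $F$ be any smooth radial function with positive definite Hessian, and let $\varepsilon$ be any positive continuous function, however fast it decays. Theorem 3.1 gives a smooth integrand $f$ with
$$|f-F|+|Df-DF|\le\varepsilon,\qquad -\varepsilon\le D^2f\le C\|D^2F\|,$$
which fails to be spannable along an unbounded curve of matrices. For $m=n=2$ we obtain the same result, without the lower bound $-\varepsilon$, for a class of $F$ that contains $(1+|\xi|^2)^{p/2}$, $1<p\le2$. Faster growth on $2\times2$ matrices remains open.

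Conditions at infinity have long been used to bound gradients. Chipot and Evans [5] proved Lipschitz estimates for minimizers when the Hessian of the integrand has a positive definite limit. The closest earlier work is that of Dolzmann and Kristensen [6]. They proved higher integrability of minimizing Young measures for integrands close to $|\xi|^p$ at infinity, and showed, by an example related to the planar one-well problem, that a uniform bound on the supports cannot be expected. Non-Lipschitz minimizers are also known for squared distance functions [7] and for smooth uniformly convex integrands [8]. In our examples the growth is arbitrary and the relaxed problem has an affine solution, so the unbounded gradients are forced by the microstructure alone. Campos Cordero, Kalayanamit and Kristensen [9] recently showed that quasiconvex integrands can be extended from a ball with any prescribed power growth. The obstruction found here concerns functions that must stay below $f$, which their extensions need not do.

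The microstructure we use is a continuous staircase laminate; see Faraco [10] and Boros, Székelyhidi and Volberg [11]. The main task is to construct a quasiconvex function of prescribed growth that is affine on all steps of the staircase. It is assembled from local versions of Šverák's function $x^+y^+$ [12]. Its quasiconvexity is checked along the heat flow, a method used by Bruno and Pasqualotto [13] for the Dacorogna–Marcellini integrand.

Section 2 contains a sufficient condition for quasiconvexity. In Section 3 we construct the nonspannable integrands. The last section treats relaxation, minimizing sequences and the Lavrentiev phenomenon.

## 2 Quasiconvexity

Throughout, $m,n\ge2$, $\mathbb M=\mathbb R^{m\times n}$ carries the Euclidean norm, and $B_R$ is the closed ball of radius $R$ about $0$. For a symmetric bilinear form $P$ we write $P[\zeta]=P(\zeta,\zeta)$, and $P\le\Lambda$ means $P[\zeta]\le\Lambda|\zeta|^2$.

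Let $\Omega\subset\mathbb R^n$ be a nonempty bounded open set. Denote by $E(A)$ the set of Lipschitz maps $x:\overline\Omega\to\mathbb R^m$ with $x(t)=At$ on $\partial\Omega$, and put $J_f(x)=\int_\Omega f(x'(t))\,dt$. For $f$ continuous and bounded below,
$$Qf(A)=|\Omega|^{-1}\inf\{J_f(x):x\in E(A)\}$$
does not depend on $\Omega$ and is the greatest quasiconvex minorant of $f$. In particular, $Qf$ is locally Lipschitz and convex on rank-one lines [14, Chapters 5 and 6].

We say that a function can be taken *small* if its modulus can be made less than any positive continuous function given in advance. It is *$C^j$-small* if this holds for its derivatives up to order $j$ as well. Partitions of unity give two standard facts. Every closed set, including the empty set, is the zero set of a nonnegative smooth $C^2$-small function. Every $C^2$ function differs from a smooth one by a $C^2$-small function.

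We also need the familiar logarithmic cutoff (compare [15]).

**Lemma 2.1** *Let $\Gamma\subset\mathbb M$ be nonempty and closed, let $T$ be an open neighbourhood of $\Gamma$, and let $\varrho=\operatorname{dist}(\cdot,\Gamma)$. There is a smooth $\chi:\mathbb M\to[0,1]$, equal to $1$ near $\Gamma$ and supported in $T$, such that $\varrho|D\chi|+\varrho^2\|D^2\chi\|$ is small.*

*Proof* Mollification gives functions $\chi_r$, equal to $1$ for $\varrho\le r$ and to $0$ for $\varrho\ge3r$, with $|D^j\chi_r|\le Cr^{-j}$. For the average of $\chi_{r/4},\dots,\chi_{r/4^N}$, the expression in the lemma is at most $C/N$. Glue such averages by a locally finite partition of unity with compact supports, taking $N$ large and $r$ small on each piece. The terms in which a derivative falls on the partition are $O(r)$. □

Write a matrix in block form,
$$\xi=\begin{pmatrix}v&\alpha\\ \beta&w\end{pmatrix},\qquad v\in V=\mathbb R^{(m-1)\times(n-1)},\quad w\in W=\mathbb R,\quad o=(\alpha,\beta)\in O.$$
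Put $L=V\oplus W$ and $\mathcal Z=(V\oplus O)\cup(W\oplus O)$, and let $\zeta_O$ be the $O$-component of $\zeta$. A function $\psi\in C^2(L)$ is *biconvex* on a set if $D^2\psi[z]\ge0$ there for all $z\in V\cup W$.

**Lemma 2.2** *There is a constant $C_*=C_*(m,n)$ with the following property. Let $q\in C^2(\mathbb M)$, let $\chi:\mathbb M\to[0,1]$ be smooth, and let $B\subset\mathbb M$ be closed and convex. Suppose that for each $\xi\in B$ there are $\lambda,\Lambda\ge0$ such that $P=D^2q(\xi)$ satisfies:*

a) *if $\chi(\xi)<1$, then $P\ge\lambda$;*

b) *if $\chi(\xi)>0$, then $P\le\Lambda$ on $L$, and $P[\zeta]\ge\lambda|\zeta|^2+(n-1)\Lambda|\zeta_O|^2$ for $\zeta\in\mathcal Z$;*

c) *$C_*|o|\,|D\chi(\xi)|\,\|P\|\le\lambda$.*

*Then $J_q(x)\ge|\Omega|q(A)$ for every $x\in E(A)$ with $x'\in B$ almost everywhere.*

*Proof* Extend $x'$ by $A$ to a cube containing $\overline\Omega$, and then periodically. Let $U=U_r$, $r>0$, be the solution of the heat equation with this initial value. It is smooth, is a gradient, takes values in $B$, and tends to $A$ as $r\to\infty$. As $r\to0$ it tends to $x'$ boundedly and in $L^1$. It therefore suffices to prove that
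$$-\frac{d}{dr}\int q(U)=\int\sum_{i=1}^nP[\partial_iU]\ \ge\ 0, \tag{2.1}$$
where $P=D^2q(U)$ and the integrals are taken over the cube.

Write $U=(v,w,\alpha,\beta)$. For $i<n$ we have $\partial_iw=\partial_n\beta_i$ and $\partial_nv_{ki}=\partial_i\alpha_k$. Define elements of $L=V\oplus W$ by
$$Y_i=(-\partial_n\alpha\otimes e_i,\ \partial_iw)\quad(i<n),\qquad Y_n=\Big(\partial_nv,\ -\sum_{i<n}\partial_i\beta_i\Big).$$
Then $X_i=\partial_iU-Y_i$ belongs to $\mathcal Z$ and has $O$-component $\partial_io$. Moreover,
$$\sum_i|Y_i|^2\le(n-1)|\nabla o|^2,\qquad\text{and hence}\qquad|\nabla U|^2\le2n\sum_i|X_i|^2. \tag{2.2}$$

The bracket $\{g,h\}_i=\partial_ig\,\partial_nh-\partial_ng\,\partial_ih$ of two periodic $C^1$ functions has integral zero. So does
$$\mathcal N=\sum_{i<n}\Big(\{q_w(U),\chi(U)\beta_i\}_i-\sum_{k<m}\{q_{v_{ki}}(U),\chi(U)\alpha_k\}_i\Big).$$
Expanding the brackets gives $\mathcal N=\chi\sum_{i\le n}P(\partial_iU,Y_i)+\mathcal R$, where $|\mathcal R|\le C|o||D\chi|\|P\||\nabla U|^2$. Consequently,
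$$\sum_iP[\partial_iU]-2\mathcal N=(1-\chi)\sum_iP[\partial_iU]+\chi\sum_i\big(P[X_i]-P[Y_i]\big)-2\mathcal R .$$
By a), b) and (2.2), the first two terms on the right add up to at least $\lambda|\nabla U|^2/(2n)$. With $C_*=4nC$, condition c) makes the whole expression nonnegative. This proves (2.1). □

Taking $\chi=1$ and $\lambda=0$, we obtain the form in which we shall use Müller's theorem on diagonal matrices [16].

**Corollary 2.3** *Let $B$ be $B_R$ or $\mathbb M$. Let $\psi\in C^2(L)$ be biconvex on $L\cap B$, with $D^2\psi\le\Lambda$ there for a constant $\Lambda\ge0$. Then the conclusion of Lemma 2.2 holds for $q=\psi+\frac12(n-1)\Lambda|o|^2$.*

## 3 Spannability

For $R>|A|$, put
$$Q_Rf(A)=|\Omega|^{-1}\inf\{J_f(x):x\in E(A),\ |x'|\le R\text{ a.e.}\}.$$
We call $f$ *$Q$-spannable at $A$* if $Q_Rf(A)=Qf(A)$ for some $R$. The scalar counterpart of this property holds for every continuous superlinear $f$ [1, Corollary 2.6].

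**Theorem 3.1** *Let $F\in C^\infty(\mathbb M)$ depend only on $|\xi|$ and have positive definite Hessian everywhere. If $m=n=2$, assume also that*
$$\frac{d^3}{ds^3}F(sI)\le0\qquad\text{for } s\ge0. \tag{3.1}$$
*Then for every continuous $\varepsilon:\mathbb M\to(0,1]$ there are $f\in C^\infty(\mathbb M)$ and an unbounded curve $\Gamma_0\subset\mathbb M$ such that:*

a) *$|f-F|+|Df-DF|\le\varepsilon$ and $\|D^2f\|\le C\|D^2F\|$ on $\mathbb M$, with $C=C(n)$;*

b) *$D^2f\ge-\varepsilon$ if $m+n\ge5$;*

c) *$Q_Rf(A)>Qf(A)$ for all $A\in\Gamma_0$ and all $R>|A|$.*

For the proof we need three lemmas. The first puts $F$ in a normal form near a suitable curve.

**Lemma 3.2** *There are a smooth $\widetilde F$ with positive definite Hessian, a smooth function $K>0$ on $\mathbb R$, and a smooth curve $\gamma(s)=(y(s),s)\in L$, $s>0$, with $y'(s)$ of rank one, having the following properties. The function $\widetilde F-F$ is $C^1$-small, $\|D^2\widetilde F\|\le C(n)\|D^2F\|$, and:*

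(i) *near the curve $\widetilde F=H(v,w)+20nK(w)|o|^2$, where $\|D^2H(\gamma(s))\|<K(s)$;*

(ii) *$H_{vv}[y'(s)]=H_{ww}$ at $\gamma(s)$;*

(iii) *$c(s)=\frac d{ds}H_v(\gamma(s))$ satisfies $c'(s)\cdot y'(s)<0$.*

*If $m+n\ge5$, we can also arrange that $|c(s)|<\varepsilon(\gamma(s))/2$.*

*Proof* Let $e$ be the matrix $e_{mn}$ if $m+n\ge5$, and $e=I$ if $m=n=2$. Choose $K$ with $2\|D^2F(se)\|\le K(s)\le3\|D^2F(se)\|$, and put $g(s)=F(se)$.

If $m=n=2$, let $H_0=F|_L$. If $m+n\ge5$, let $H_0=g(w)+\frac12\mu(w)|v|^2$, where
$$\mu(s)^3g''(s)=\int_s^\infty\kappa(r)\,dr .$$
Here $\kappa>0$ is smooth and so small that $\mu\le g''$ and $\sqrt{\mu g''}<\varepsilon(se)/4$ for $s\ge0$.

Since $F$ is radial, $F_*=H_0+20nK(w)|o|^2$ has the same value and gradient as $F$ on the ray $\{se:s\ge0\}$. On the ray $D^2F_*$ is positive definite, with norm at most $120n\|D^2F\|$. Put $F_0=F+\chi_1(F_*-F)$, where $\chi_1$ is given by Lemma 2.1 for a thin neighbourhood of the ray. Locally uniformly, $F_*-F=O(\varrho^2)$ and $D(F_*-F)=O(\varrho)$. Hence $F_0-F$ is $C^1$-small and
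$$D^2F_0-(1-\chi_1)D^2F-\chi_1D^2F_*$$
is small. So $D^2F_0$ is positive definite and obeys the required bound, and $F_0=F_*$ near the ray.

Suppose $m+n\ge5$. Take $\widetilde F=F_0$ and $H=H_0$. The space $V$ contains two different standard basis matrices $e',e''$ in one row or one column. For a $C^1$-small smooth function $b>0$, set
$$y=b(e'\cos\phi+e''\sin\phi),\qquad \phi'=\frac{\sqrt{S-b'^2}}{b},\qquad S=\frac{g''+\frac12\mu''b^2}{\mu}.$$
This helix stays as close to the ray as we wish, so (i) holds. Its velocity $y'$ has rank one and $|y'|^2=S$, which gives (ii). Since $H_v(\gamma)=\mu y$, we have
$$c'\cdot y'=\mu''bb'+2\mu'S+\tfrac12\mu S',\qquad |c|\le|\mu'|b+\mu\sqrt S .$$
The right-hand sides are continuous functions of $(s,b,b')$. At $b=b'=0$ they equal $(\mu^3g'')'/(2\mu^3)<0$ and $\sqrt{\mu g''}$, respectively. This gives (iii) and the bound on $c$.

Suppose $m=n=2$. Put $y(s)=s$ and $\delta(s)=-\frac12\int_s^\infty(r-s)^2\kappa(r)\,dr$, with $\kappa>0$ smooth and small. Then $\delta'''=\kappa$, and $\delta$ is $C^2$-small on $[-1,\infty)$. Let $\widetilde F=F_0-\chi_2\,(\delta(v)+\delta(w))$, where $\chi_2$ is a fixed cutoff equal to $1$ near the ray and supported within distance $1$ of it. Now $H=H_0-\delta(v)-\delta(w)$ is symmetric in $v,w$, which gives (ii). By (3.1), $c'=\frac12g'''-\kappa<0$. □

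Define the biaffine functions
$$G_s(v,w)=H(\gamma(s))+DH(\gamma(s))\cdot\big((v,w)-\gamma(s)\big)+(w-s)\,c(s)\cdot(v-y(s)).$$
We have $c=H_{vv}y'+H_{vw}$, so (ii) gives $\frac d{ds}H_w(\gamma(s))=c\cdot y'$. It follows that
$$\partial_sG_s=(w-s)\,l_s(v),\qquad\text{where}\quad l_s(v)=c'(s)\cdot(v-y(s)). \tag{3.2}$$

By (iii), $\partial_sl_s(v)>0$ at $v=y(s)$. Hence, on a thin tube
$$T=\{\xi: w>0,\ |\xi-\gamma(w)|<r(w)\},$$
the equation $l_s(v)=0$ has a unique root $s=\sigma$ near $w$, and $\partial_sl_s(v)>0$ for $s$ between $w$ and $\sigma$. The function $\sigma$ is smooth, depends locally on $v$ alone, and satisfies $\sigma(\gamma(s))=s$. For a smooth function $\theta$, put on $T$
$$\tau=\max\{w,\sigma\},\qquad G=G_\tau,\qquad k_\theta=\int_1^\tau\theta(s)(w-s)\,l_s(v)\,ds .$$

**Lemma 3.3** *The functions $G$ and $k_\theta$ are of class $C^2$ on $T$ and are smooth where $w\ne\sigma$. For $z\in V\cup W$,*
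$$D^2G[z]\ge0,\qquad D^2k_\theta[z]=\theta(\tau)D^2G[z]. \tag{3.3}$$
*At $\gamma(s)$ the functions $G$ and $G_s$ agree to second order, and*
$$D^2(H-G)[(\dot v,\dot w)]=H_{vv}[\dot v-\dot w\,y'(s)]. \tag{3.4}$$

*Proof* Let $k^+$ and $k^-$ be the integrals defining $k_\theta$, with upper limits $w$ and $\sigma$ respectively. Both are smooth on $T$. Since $l_s(v)=O(|s-\sigma|)$, their difference is $O(|w-\sigma|^3)$. So $k_\theta$ is of class $C^2$. Differentiation gives
$$k^+_{vv}=0,\qquad k^+_{ww}=\theta(w)\,l_w(v),$$
$$k^-_{ww}=0,\qquad k^-_{vv}=\theta(\sigma)(\sigma-w)\frac{c'(\sigma)\otimes c'(\sigma)}{\partial_sl_s(v)|_{s=\sigma}} .$$
Here $l_w(v)\ge0$ when $w\ge\sigma$. By (3.2), $G$ differs from $k_1$ by a biaffine function, and (3.3) follows.

Also $G-G_s=\int_s^\tau(w-r)l_r(v)\,dr=O(|\xi-\gamma(s)|^3)$. Finally, (3.4) follows from $H_{vw}-c=-H_{vv}y'$ and (ii). □

We next join $G$ to $\widetilde F$.

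**Lemma 3.4** *There are functions $q$ and $\chi$ satisfying the hypotheses of Lemma 2.2 with $B=\mathbb M$, with $\operatorname{supp}\chi\subset T$, such that:*

a) *$q-\widetilde F$ is $C^1$-small, $\|D^2q\|\le C\|D^2\widetilde F\|$, and $D^2q\ge-\varepsilon/2$ if $m+n\ge5$;*

b) *on an open neighbourhood $T_0$ of $\gamma([4,\infty))$, we have $\chi=1$ and $q=G+a|o|^2$ with $a$ smooth;*

c) *for all $R$ and $\theta$ there is $\delta>0$ such that the restrictions of $q\pm\delta\chi k_\theta$ to $L$ are biconvex on $L\cap B_R$.*

*Proof* Put
$$a=(20n-\tfrac12)K(w)+N(w)|v-y(w)|^2,\qquad\widetilde G=G+a|o|^2,\qquad d=\widetilde F-\widetilde G,$$
with a smooth function $N>0$ still to be chosen. For $z\in V\cup W$ and $\dot o\in O$,
$$D^2(a|o|^2)[z+\dot o]\ge a|\dot o|^2+|o|^2\big(D^2a[z]-4(Da\cdot z)^2/a\big).$$
On the curve, $a$ and $Da$ do not depend on $N$, while $N$ contributes $2N|\dot v-\dot wy'|^2$ to $D^2a[z]$. Choose $N$ so large that the last bracket is positive on the curve for all nonzero $z\in V\cup W$.

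On the curve, $d$ and $Dd$ vanish. By (3.4) and (ii), we have $0\le D^2d\le2K$ there, and $D^2d$ is positive definite on $V\oplus O$. Note that $\xi-\gamma(w)\in V\oplus O$. By continuity, Taylor's formula and (3.3), we may shrink $T$ so that the following hold on it, with $K=K(w)$:
$$D^2\widetilde G[\zeta]\ge18(n-1)K|\zeta_O|^2,\quad D^2\widetilde F[\zeta]\ge36(n-1)K|\zeta_O|^2\qquad(\zeta\in\mathcal Z), \tag{3.5}$$
$$D^2\widetilde G\le K\quad\text{and}\quad D^2\widetilde F\le K\qquad\text{on the subspace }L, \tag{3.6}$$
$$\|D^2d\|\le3K,\qquad|Dd|^2\le5Kd,\qquad d\ge\kappa_0(w)|\xi-\gamma(w)|^2. \tag{3.7}$$
Here $\kappa_0$ is positive and continuous. If $m+n\ge5$, we also require $D^2\widetilde G\ge-\varepsilon/2$ on $T$. This is possible because $D^2\widetilde G\ge-|c|$ on the curve.

Let $4\lambda(\xi)$ be the least eigenvalue of $D^2\widetilde F(\xi)$, so that $4\lambda\le K$ on $T$. Apply Lemma 2.1 to $\Gamma=\gamma([1,\infty))$. Since $|o|\le\operatorname{dist}(\xi,\Gamma)$, we obtain $\chi$, supported in $T$ and equal to $1$ near $\Gamma$, with
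$$2C_*|o|\,|D\chi|\,\|D^2\widetilde F\|\le\lambda. \tag{3.8}$$

Fix a smooth function $\Phi$ with $0\le\Phi''\le1$, such that $\Phi(u)=0$ for $u\le1$ and $\Phi(u)=u-2$ for $u\ge3$. Then $0\le u\Phi'-\Phi\le3\Phi'$. Fix a smooth function $\rho(w)\in[0,3]$, equal to $3$ for $w\le2$ and to $0$ for $w\ge3$. Let $\eta$ be the square of a positive smooth $C^2$-small function on $\mathbb M$. By (3.7), the set
$$\Sigma=\{\xi\in T:w\ge2,\ d\le3\eta\}$$
is closed and lies in the interior of $\{\chi=1\}$. With $u=d/\eta+\rho$, define
$$q=\widetilde G+\eta\Phi(u)\ \text{ on }T,\qquad q=\widetilde F+(\rho-2)\eta\ \text{ on }\mathbb M\setminus\Sigma .$$
The two formulas agree on $T\setminus\Sigma$, where $u\ge3$. Assertion b) holds with $T_0=\{\xi\in T:w>3,\ d<\eta\}$.

Outside $\Sigma$ we have $D^2q=D^2\widetilde F+\mathcal E$, and on $T$ we have
$$D^2q=(1-\Phi')D^2\widetilde G+\Phi'\,(D^2\widetilde F+\mathcal E)+\eta\Phi''\,Du\otimes Du. \tag{3.9}$$
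In both cases $\|\mathcal E\|\le\|D^2(\rho\eta)\|+3\|D^2\eta\|\le\lambda$, if $\eta$ is small enough. Where $\Phi''\neq0$ we have $d\le3\eta$, and so (3.7) gives
$$\sqrt\eta\,|Du|\le\sqrt{15K}+6|D\sqrt\eta|+\sqrt\eta\,|\rho'|\le4\sqrt K .$$
Thus the last term of (3.9) lies between $0$ and $16K$. Assertion a) now follows from (3.7) and (3.9), since $K\le\|D^2\widetilde F\|$ on $T$.

We verify the hypotheses of Lemma 2.2 with $\Lambda=18K$. On $T$, relations (3.6) and (3.9) give $D^2q\le\Lambda$ on $L$. Averaging (3.5) with $D^2\widetilde F\ge4\lambda$ gives
$$(D^2\widetilde F+\mathcal E)[\zeta]\ge\lambda|\zeta|^2+(n-1)\Lambda|\zeta_O|^2\qquad(\zeta\in\mathcal Z).$$
Outside $\Sigma$, this inequality, the bound $D^2q\ge3\lambda$ and (3.8) give the three hypotheses. On $\Sigma$ we have $\chi=1$ and $D\chi=0$. There the hypotheses hold with $0$ in place of $\lambda$, by (3.5) and (3.9).

It remains to prove c). Let $z\in V\cup W$. On $\Sigma\cap L$, relations (3.3), (3.6) and (3.9) give
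$$D^2q[z]\ge(1-\Phi')D^2G[z]+3\lambda\Phi'|z|^2\ge(3\lambda/K)\,D^2G[z],$$
whereas $D^2(\chi k_\theta)[z]=\theta(\tau)D^2G[z]$. Outside $\Sigma$ we have $D^2q\ge3\lambda$, and $D^2(\chi k_\theta)$ is bounded on $B_R$. Hence any sufficiently small $\delta$ works. □

*Proof of Theorem 3.1* Put $\Gamma_0=\gamma([4,\infty))$. For $s\ge4$ define the points
$$A_1(s)=\big(y(s)-h(s)y'(s),\,s\big),\qquad A_2(s)=\big(y(s),\,s-h(s)\big)$$
of $L$. The continuous function $h$, $0<h\le1$, is taken so small that the rank-one segments $[\gamma(s),A_i(s)]$ lie in $T_0$. On the first segment $l_s(v)\ge0$, so $\sigma\le w=s$. On the second, $\sigma=s\ge w$. Thus $\tau=s$ on both, and $q=G_s$ is affine on each.

The set $\mathcal C$ of all points $A_i(s)$ is closed. Since $w\ne\sigma$ on $\mathcal C$, the function $q$ is smooth near $\mathcal C$. Choose a smooth cutoff $\chi_0$, equal to $1$ near $\mathcal C$ and supported where $q$ is smooth. Choose a smooth $C^2$-small function $\varphi_0\ge0$ with zero set $\mathcal C$. Finally, choose a smooth $q_0$ such that $q_0-q$ is $C^2$-small and $|q_0-q|<\varphi_0$ on $\operatorname{supp}(1-\chi_0)$. Then
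$$f=\chi_0q+(1-\chi_0)q_0+\varphi_0$$
is smooth and satisfies a) and b). Moreover,
$$0\le f-q\le1,\qquad\{f=q\}=\mathcal C .$$
We prove c) in two steps.

*Step 1: $Qf=q$ on $\Gamma_0$.* By Lemma 2.2, $q$ is quasiconvex. Hence $\varphi=Qf-q$ takes values in $[0,1]$ and vanishes on $\mathcal C$. It is locally Lipschitz and is convex on each of the segments above. Put $\omega(s)=\varphi(\gamma(s))$.

The function $Qf$ is convex on the line through $A_1(s)$ and $\gamma(s)$. The function $q$ is differentiable, and is affine between these two points. Therefore, as $r\downarrow0$,
$$\varphi\big(y(s)+ry'(s),s\big)\ge\big(1+r/h(s)\big)\omega(s)-o(r).$$
The point on the left is within $O(r^2)$ of $(y(s+r),s)$, which lies on $[\gamma(s+r),A_2(s+r)]$. By convexity on this segment, $\varphi(y(s+r),s)\le\omega(s+r)$. It follows that $\omega'\ge\omega$ almost everywhere. Since $0\le\omega\le1$ on $[4,\infty)$, we conclude that $\omega=0$.

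*Step 2: the value $q(A)$ cannot be reached with bounded gradients.* Suppose that $A\in\Gamma_0$, $x_j\in E(A)$, $|x_j'|\le R$ and $J_f(x_j)\to|\Omega|q(A)$. Along a subsequence, the distributions of $x_j'$ converge weakly to a probability measure $\nu$ on $B_R$. We have
$$\int f\,d\nu=q(A)\le\int q\,d\nu .$$
So $\nu$ is supported in $\mathcal C\subset L$, and $\int q\,d\nu=q(A)$.

By Corollary 2.3, $\int\psi\,d\nu\ge\psi(A)$ for every $\psi\in C^2(L)$ that is biconvex on $L\cap B_R$. Lemma 3.4 c) now gives $\int k_\theta\,d\nu=k_\theta(A)$ for every $\theta$. Put
$$k^r=(w-r)\,l_r(v)\ \text{ where }\tau>r,\qquad k^r=0\ \text{ where }\tau\le r .$$
This function is continuous in $r$, because $(w-\tau)l_\tau(v)=0$. Also $k_\theta=\int_1^\infty\theta(r)k^r\,dr$ where $\tau\ge1$. Hence
$$\int k^r\,d\nu=k^r(A)\qquad\text{for all }r>1. \tag{3.10}$$

Let $s^*$ be the maximum of $\tau$ on $\operatorname{supp}\nu\cup\{A\}$. Take $r<s^*$ sufficiently close to $s^*$. For $s\ge4$ with $r<s\le s^*$, condition (iii) gives
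$$l_r(y(s))<0,\qquad l_r\big(y(s)-h(s)y'(s)\big)>0,\qquad s-h(s)<r .$$
Consequently,
$$k^r(A_1(s))>0,\qquad k^r(A_2(s))>0,\qquad k^r(\gamma(s))<0 .$$
So the left side of (3.10) is nonnegative and the right side is nonpositive. If $s^*$ is attained on $\operatorname{supp}\nu$, the left side is positive. Otherwise the right side is negative. This contradiction proves c). □

For quadratic growth the exceptional set can have interior points.

**Theorem 3.5** *For all $m,n\ge2$ there is a smooth $\hat f\ge|\xi|^2-1$, with bounded second derivatives, which is not $Q$-spannable at any point of some nonempty open subset of $\mathbb M$.*

*Proof* Carry out the construction above for $2\times2$ matrices, with $F=|\xi|^2$ and $\varepsilon=1$. Let $f_L$ and $q_L$ be the restrictions of $f$ and $q$ to the diagonal matrices. They have bounded second derivatives, and $q_L$ is separately convex. For $\xi\in\mathbb R^{m\times n}$, let $\hat\xi$ denote the entries other than $\xi_{11}$ and $\xi_{mn}$, and put
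$$\hat f=f_L(\xi_{11},\xi_{mn})+M|\hat\xi|^2,\qquad\hat q=q_L(\xi_{11},\xi_{mn})+M|\hat\xi|^2 .$$
By Corollary 2.3, we can fix $M\ge1$ so that $\hat q-|\hat\xi|^2$ is quasiconvex.

Consider the open set of matrices $A$ with
$$(A_{11},A_{mn})=(s-\kappa h,\,s),\qquad h=h(s),\quad s>4,\quad0<\kappa<1 .$$
Step 1, applied in the plane $\hat\xi=\hat A$, and convexity on $[\gamma(s),A_1(s)]$ give $Q\hat f(A)=\hat q(A)$.

Suppose that $\hat f$ is $Q$-spannable at $A$, and form $\nu$ as in Step 2. Jensen's inequality holds for both $\hat q-|\hat\xi|^2$ and $|\hat\xi|^2$, and both inequalities must be equalities. Hence $\hat\xi=\hat A$ on $\operatorname{supp}\nu$. We may thus regard $\nu$ as a measure in the plane, supported in $\mathcal C$, and Corollary 2.3 gives (3.10) as before.

If $\tau>s$ somewhere on $\operatorname{supp}\nu$, the argument of Step 2 gives a contradiction. Otherwise put $r=s-u$ with $u>0$ small, and let $\nu_0=\nu(\{A_1(s),A_2(s)\})$. Here $k^r=|c'(r)|(w-r)(r-v)$ where $\tau>r$. Dividing (3.10) by $|c'(r)|u$, we obtain
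$$\nu_0(h-u)+\delta(u)=\kappa h-u,\qquad 0\le\delta(u)\le\nu\{r<\tau<s\}.$$
Letting $u\to0$ gives $\nu_0=\kappa$. Then $\delta(u)=-(1-\kappa)u<0$, which is impossible. □

**Remark 3.6** If $m=n=2$, conditions (ii) and (iii) give $cy'=\frac12D^2H[\gamma']>0$ and $c'y'<0$. So $|c|$ decreases, and $H$ grows at most quadratically along the curve. The helix in Lemma 3.2 removes this restriction, but it requires $\dim V\ge2$. We do not know whether every superquadratic continuous integrand on $2\times2$ matrices is $Q$-spannable.

## 4 Nonexistence of Lipschitz Convergent Minimizing Sequences and the Lavrentiev Phenomenon

Consider the problems
$$J_f(x)\to\inf,\quad x\in E(A), \tag{P}$$
$$J_{Qf}(x)\to\inf,\quad x\in E(A). \tag{PR}$$
They have the same infimum, and the affine map $x_A(t)=At$ solves (PR).

**Theorem 4.1** *Let $f$ and $\Gamma_0$ be as constructed in Theorem 3.1, and let $A\in\Gamma_0$. Then for every nonempty bounded open set $\Omega$:*

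a) *every minimizing sequence of* (P) *satisfies $\|x_j'\|_\infty\to\infty$;*

b) *$J_f$ has no sequentially lower semicontinuous relaxation on $E(A)$ with respect to the Lipschitz convergence;*

c) *the Lavrentiev phenomenon does not occur: the infimum of $J_f$ over $x_A+W^{1,1}_0(\Omega;\mathbb R^m)$ equals its infimum over $E(A)$.*

*Proof* Assertion a) follows from Theorem 3.1 c).

Suppose that $J$ is a relaxation as in b). Take a Lipschitz map on the unit cube with boundary values $At$ and with integral less than $Qf(A)+\delta$. Fill $\Omega$, up to a set of small measure, with small disjoint cubes carrying rescaled copies of this map, and use $x_A$ on the remainder. This gives a sequence converging Lipschitz to $x_A$, along which $J_f$ has a limit at most $|\Omega|(Qf(A)+\delta)$. Since $J\le J_f$ is lower semicontinuous and $\delta>0$ is arbitrary, $J(x_A)\le|\Omega|Qf(A)$. By the definition of a relaxation, some sequence converging Lipschitz to $x_A$ is then minimizing. This contradicts a).

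For c), let $x\in x_A+W_0^{1,1}$ satisfy $J_f(x)<\infty$. Let $U_0$ be the periodic extension of $x'$ used in Lemma 2.2, and let $U_r$ be its heat evolution. The proof of (2.1) applies for $r>0$, so $\int q(U_r)\ge\int q(A)$. By Jensen's inequality, $\int F(U_r)\le\int F(U_0)$. The function $q-F$ is bounded and continuous, and $U_r\to U_0$ in $L^1$. Letting $r\to0$, we obtain $\int q(U_0)\ge\int q(A)$. Therefore
$$J_f(x)\ge J_q(x)\ge|\Omega|q(A)=|\Omega|Qf(A). \qquad\square$$

**Corollary 4.2** *Assertions* a)–c) *of Theorem 4.1 hold, for an unbounded curve of matrices $A$, with a smooth integrand $f$ satisfying either of the following prescribed conditions.*

(i) *$f\ge\Psi$, where $\Psi$ is any continuous function on $\mathbb M$ and $m+n\ge5$.*

(ii) *$|f-(1+|\xi|^2)^{p/2}|\le1$ and $\|D^2f\|\le C(1+|\xi|)^{p-2}$, where $p>1$ if $m+n\ge5$, and $1<p\le2$ if $m=n=2$.*

*Proof* For (i), take $F=\Theta(|\xi|^2)\ge\Psi+1$ with $\Theta$ smooth and convex and $\Theta'>0$. For (ii), take $F=(1+|\xi|^2)^{p/2}$. When $m=n=2$ and $1<p\le2$, condition (3.1) holds because
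$$\frac{d^3}{ds^3}F(sI)=4p(p-2)\,s\,(1+2s^2)^{p/2-3}\big(3+2(p-1)s^2\big). \qquad\square$$

Thus Theorem 3.3 and Corollary 3.6 of [1] do not extend to maps with $m,n\ge2$, and for $m+n\ge5$ no faster growth restores them.
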